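\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\SNR}{\mathit{SNR}}
\begin{document}

\title{Analog Network Coding with Any Number of Noisy Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Cai found the limiting capacity of analog network coding (ANC) in a layered relay network with a single noisy layer. In this paper, we allow any number of noisy relays, assuming positive channel gains and fixed scalar amplification. We determine the limiting ANC capacity of a layered network with any number of noisy bottlenecks, each one or two hops deep, when the source, the bottlenecks and the destination are joined by high-SNR paths through intermediate hubs. Away from this limit, and for nonnegative amplification gains, we show that a convex quadratic program gives the optimal rate of every acyclic network with $L$ hops and $n$ relays to within
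$\log\lceil L/2\rceil+\frac12\log\min\{(1+\delta)^{L-1},n+2\}$ bits, where $1/\delta$ is the smallest SNR of a link into a relay. If these SNRs are at least $L-1$, the gap is below $\log\lceil L/2\rceil+0.73$ bits for any number of relays. For even $L$, the term $\log\lceil L/2\rceil$ is tight to within $0.35$ bit. Unless P${}={}$NP, no polynomial-time estimate of this rate has error $o(\log L)$.
\end{abstract}

\section{Introduction}
In a noiseless network, the multicast capacity \cite{acly} is attained when the nodes forward linear combinations of their inputs \cite{lyc}. A wireless channel forms such combinations by itself, and analog network coding \cite{katti} lets each relay simply amplify what it receives. The noise is amplified too, so the gains have to be chosen jointly under the power constraints.

Mari\'c, Goldsmith, and M\'edard \cite{mgm} showed that full amplification approaches the capacity of a layered network when every relay receives a large power. Liu and Cai \cite{lc1} exempted one layer $l$ from this condition. They bounded the ANC rate by $\frac12\log(1+S_l)$, where $S_l$ is the sum of the received powers at that layer, and gave a scheme that approaches the bound as the other powers grow at the same rate. They regarded an arbitrary number of noisy relays as too complicated to analyze. In \cite{lc2}, they minimized the upper bound over $l$, and the matching multihop result again has one noisy layer.

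At general SNR, Jing and Jafarkhani \cite{jj} solved the two-hop parallel network. Agnihotri, Jaggi, and Chen \cite{ajc1,ajc2} treated classes of symmetric layered networks and proposed a layer-by-layer greedy scheme for the others. They illustrated its performance for large source power, without a gap that is uniform over the channel gains. Nazaroglu, \"Ozg\"ur, and Fragouli \cite{nof} bounded the two-hop ANC rate in terms of the best single relay, with a gap that grows with the number of relays.

We extend the capacity result of \cite{lc1} in two ways, keeping the positive channel gains assumed in \cite{lc2}. Theorem~\ref{t:exact} concerns a layered network with $q$ bottlenecks, each one or two hops deep, joined by high-SNR paths as in Definition~\ref{d:regime}. Its ANC capacity, with amplification gains of either sign, tends to
\[
-\frac12\log\Big(1-\prod_{i=1}^q\frac{\Gamma_i}{1+\Gamma_i}\Big),
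\]
where $\Gamma_i$ is the minimum of an explicit quadratic function. The limit in \cite{lc1} is the case $q=1$, $\Gamma_1=S_l$. Corollary~\ref{c:gap} gives the additive gap stated in the abstract. It needs no high-SNR assumption, but it is restricted to nonnegative amplification gains, which are the gains used by the schemes in \cite{mgm,lc1,lc2}. An example shows that this restriction cannot be dropped.

The proofs treat the signal as a flow. Bounding the SNR by the noise at a cut is an idea of \cite{lc1,lc2}, and the loss factor $1+\delta$ per hop appears in \cite{mgm}. From network flow theory we borrow the reason why a blocking flow \cite{dinitz} is large in a shallow graph. Our quadratic program is a directed analogue of the effective conductance of an electrical network \cite{ds}.

The rest of the paper proceeds as follows. Section II gives the model and defines the signal flow. Section III constructs gains that satisfy the power constraints. Section IV proves the upper and lower bounds and the capacity result. Three examples in Section V show the limits of the bounds, and Section VI concludes.

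Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, $E[\cdot]$ is expectation, and $(x)_+=\max\{x,0\}$. Logarithms have base 2.

\section{Network Model}
The network is a finite directed acyclic graph with a source $S$, a destination $D$ and $n\ge1$ relays. Every node lies on a path from $S$ to $D$. The longest such path has $L$ links, and we put
\[
m=\lceil L/2\rceil .
\]
The network is \emph{layered} if its nodes form layers $0,\dots,L$ and each link goes from one layer to the next. As in \cite{lc1}, the nodes are full-duplex and there is no intersymbol interference, which is automatic in a layered network. Node $k\ne S$ receives
\begin{equation}
y_k=\sum_{j\in N(k)}h_{j,k}x_j+z_k,
\end{equation}
where $N(k)$ is the set of its in-neighbors, $h_{j,k}>0$, and the $z_k$ are independent standard Gaussian variables. The source sends $x_S=\sqrt{P_S}\,\xi$, with $\xi$ standard Gaussian and independent of the noises. Relay $k$ sends $x_k=\beta_ky_k$. The gains are \emph{feasible} if
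\begin{equation}
\sigma_k^2:=E[x_k^2]\le P_k
\end{equation}
at every relay, where $P_k>0$. We also let the destination form $x_D=\beta_Dy_D$ with an arbitrary $\beta_D>0$, which does not affect its SNR.

\begin{definition}[Link Amplitude]
The amplitude of link $(j,k)$ is $c_{j,k}=h_{j,k}\sqrt{P_j}$, and its SNR is $c_{j,k}^2$. Absent links have amplitude zero. Following \cite{lc1}, let $P_{R,k}=(\sum_jc_{j,k})^2$ and $\delta_k=1/P_{R,k}$. With $\delta_S=0$, the reduced amplitude is $\bar c_{j,k}=c_{j,k}/\sqrt{1+\delta_j}$. The smallest SNR of a link into a relay is denoted by $1/\delta$.
\end{definition}

\begin{definition}[Noise Coefficient]
Let $g_D=\beta_D$, and let $g_j=\beta_j\sum_kh_{j,k}g_k$ for each relay $j$.
\end{definition}

Thus $g_k$ is the global encoding coefficient from the input of node $k$ to $x_D$. With $v=E[x_D\xi]$,
\begin{equation}\label{e:out}
x_D=v\xi+\sum_{k\ne S}g_kz_k,\qquad \SNR=\frac{v^2}{\|\mathbf g\|^2}.
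\end{equation}
Let $\SNR^*$ be the supremum of $\SNR$ over all feasible gains, and $\SNR^+$ the supremum over the nonnegative ones. We write
\[
C_{\rm ANC}=\tfrac12\log(1+\SNR^*),\qquad R^+=\tfrac12\log(1+\SNR^+).
\]
As in \cite{lc1}, $C_{\rm ANC}$ is called the ANC capacity. It can be smaller than the Shannon capacity of the network.

\begin{definition}[Signal Flow]
Let $\alpha_j=E[x_j\xi]/\sqrt{P_j}$. The signal flow on link $(j,k)$ is $F_{j,k}=\alpha_jc_{j,k}g_k$.
\end{definition}

\begin{lem}\label{l:flow}
For feasible gains, $F$ is conserved at every relay, its total into $D$ is $v$, and $|F_{j,k}|\le\bar c_{j,k}|g_k|$. Moreover, with $r_k=(E[(y_k-z_k)^2])^{1/2}$, every relay satisfies
\begin{equation}\label{e:r}
r_k^2\le P_{R,k},\qquad \beta_k^2r_k^2\le\frac{P_k}{1+\delta_k}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The flow into $k$ is $g_kE[y_k\xi]$, which equals $v$ for $k=D$. The flow out of a relay $k$ is $\beta_kE[y_k\xi]\sum_ih_{k,i}g_i=g_kE[y_k\xi]$. Minkowski's inequality gives $r_k\le\sum_jh_{j,k}\sigma_j\le\sqrt{P_{R,k}}$. Together with $\beta_k^2(1+r_k^2)\le P_k$, this proves (\ref{e:r}). Finally, $\alpha_S=1$, and $|\alpha_j|\sqrt{P_j}\le|\beta_j|r_j$ for a relay $j$. Hence $|\alpha_j|\le(1+\delta_j)^{-1/2}$.
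\end{IEEEproof}

For nonnegative gains, $F\ge0$. It then decomposes into flows along $S$--$D$ paths of total value $v$ \cite{ff}, and no link carries more than $v$. A \emph{cut} is a node set $\Omega$ that contains $S$ but not $D$. Link $(j,k)$ \emph{leaves} $\Omega$ if $j\in\Omega$ and $k\notin\Omega$.

\section{Gains Satisfying the Power Constraints}
We assign each node $k$ a cap $\gamma_k$ on its noise coefficient. A relay amplifies until it meets either its power constraint or its cap. The cap is reduced to zero when the relay receives too little, so that its noise does not use up the power of later relays.

\begin{definition}
Fix a threshold $\tau_k>0$ for each relay, and let $\tau_D=0$. Link $(j,k)$ is \emph{clear} if $c_{j,k}>\tau_k$. Let $\Theta_S=1$, and for each relay let
\[
\Theta_k=(1+\tau_k^{-2})\max_{j\in N(k)}\Theta_j .
\]
\end{definition}

\begin{thm}\label{t:gains}
Let $\gamma_k\ge0$ for $k\ne S$, with $\gamma_D>0$. There are feasible nonnegative gains and a cut $\Omega$ with the following properties.
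\begin{enumerate}
\item $g_k\le\gamma_k$ for all $k\ne S$, and $\sigma_j^2=P_j$ for all $j\in\Omega$.
\item $\alpha_j\ge\Theta_j^{-1/2}$ for $j=S$ and for each relay $j\in\Omega$ with $g_j>0$.
\item If a clear link $(j,k)$ leaves $\Omega$, then $g_k=\gamma_k$ and $F_{j,k}\ge\Theta_j^{-1/2}c_{j,k}\gamma_k$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For each relay $k$, choose a continuous function $\psi_k:[0,\infty)\to[0,1]$ that vanishes on $[0,\tau_k]$ and equals 1 on $[c_{j,k},\infty)$ for every clear link $(j,k)$. Put $\beta_D=\gamma_D$. On the box $\prod_k[0,\sqrt{P_k}]$ of relay gains, define the continuous functions
\[
e_k(\bm\beta)=\min\{P_k-\sigma_k^2,\ \gamma_k\psi_k(r_k)-g_k\}.
\]
If $\beta_k=0$, then $e_k\ge0$. If $\beta_k=\sqrt{P_k}$, then $\sigma_k^2\ge P_k$ and $e_k\le0$. By Brouwer's theorem, the map that sends $\bm\beta$ to the projection of $\bm\beta+\mathbf e(\bm\beta)$ onto the box has a fixed point. The two sign conditions force $\mathbf e=\mathbf 0$ there. These gains are feasible. Let $\Omega$ consist of $S$ and the relays with $\sigma_k^2=P_k$. Then 1) holds, and every relay outside $\Omega$ has $g_k=\gamma_k\psi_k(r_k)$.

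For 2), we show by induction along the graph that
\begin{equation}\label{e:corr}
E[x_k\xi]\ge\Theta_k^{-1/2}\sigma_k\quad\text{if $k=S$, or $k$ is a relay with $g_k>0$.}
\end{equation}
This holds at $S$. Let $k$ be a relay with $g_k>0$. Then $\psi_k(r_k)>0$, so $r_k>\tau_k$. A relay $j\in N(k)$ has either $x_j=0$ or $g_j\ge\beta_jh_{j,k}g_k>0$. With $\Theta=\max_{j\in N(k)}\Theta_j$,
\[
E[y_k\xi]\overset{(a)}{\ge}\Theta^{-1/2}\sum_jh_{j,k}\sigma_j
\overset{(b)}{\ge}\Theta^{-1/2}r_k
\overset{(c)}{\ge}\Theta_k^{-1/2}\sqrt{1+r_k^2},
\]
where (a) is the induction hypothesis, (b) is Minkowski's inequality, and (c) uses $r_k>\tau_k$. Multiplying by $\beta_k$ gives (\ref{e:corr}), and 2) follows.

For 3), note that all transmitted signals are nonnegative combinations of $\xi$ and the noises, so their covariances are nonnegative. Hence $r_k\ge h_{j,k}\sigma_j=c_{j,k}$. If $k$ is a relay, this gives $\psi_k(r_k)=1$ and $g_k=\gamma_k$. The latter also holds for $k=D$. The bound on $F_{j,k}$ is trivial if $\gamma_k=0$. Otherwise $j=S$ or $g_j\ge\beta_jh_{j,k}\gamma_k>0$, and the bound follows from 2).
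\end{IEEEproof}

\section{Upper and Lower Bounds to ANC Rate}

\subsection{Cut Vectors and Potentials}
\begin{definition}
For nonnegative link weights $c$ and a cut $\Omega$, the cut vector $\mathbf w(\Omega)$ has entries $w_k=\sum_{j\in\Omega}c_{j,k}$ for $k\notin\Omega$ and $w_k=0$ for $k\in\Omega\setminus\{S\}$. Let $\mathbf w^*$ be the shortest vector in the convex hull of the cut vectors, and let $\Phi(c)=\|\mathbf w^*\|^2$. A \emph{potential} is a map $\phi$ from the nodes to $[0,1]$ with $\phi_S=1$ and $\phi_D=0$.
\end{definition}

\begin{lem}\label{l:phi}
We have
\begin{equation}\label{e:phi}
\Phi(c)=\min_\phi\sum_{k\ne S}\Big(\sum_jc_{j,k}(\phi_j-\phi_k)_+\Big)^2 .
\end{equation}
If $\Phi(c)>0$, the nonnegative vector $\bm\gamma^*=\mathbf w^*/\Phi(c)$ satisfies $\gamma_D^*>0$, $\|\bm\gamma^*\|^2=1/\Phi(c)$, and
\begin{equation}\label{e:cut}
\sum_{j\in\Omega,\,k\notin\Omega}c_{j,k}\gamma_k^*\ge1\quad\text{for every cut }\Omega.
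\end{equation}
If all weights are positive and $f$ is a nonnegative $S$--$D$ flow of value 1, then
\begin{equation}\label{e:energy}
\Phi(c)\ge\Big(\sum_{(j,k)}f_{j,k}^2/c_{j,k}^2\Big)^{-1}.
\end{equation}
\end{lem}
\begin{IEEEproof}
A point of the convex hull is $E[\mathbf w(\Omega)]$ for a random cut. With $\phi_j=\Pr(j\in\Omega)$, we have $\Pr(j\in\Omega,k\notin\Omega)\ge(\phi_j-\phi_k)_+$. For any potential, equality is attained by $\Omega=\{j:\phi_j>t\}$ with $t$ uniform on $(0,1)$. This proves (\ref{e:phi}). The shortest vector satisfies $\mathbf w(\Omega)^T\mathbf w^*\ge\|\mathbf w^*\|^2$, which is (\ref{e:cut}). The cut that omits only $D$ shows that $\gamma_D^*>0$.

Lastly, $1=\sum f_{j,k}(\phi_j-\phi_k)\le\sum f_{j,k}(\phi_j-\phi_k)_+$. The Schwarz inequality gives (\ref{e:energy}), since $\sum c_{j,k}^2(\phi_j-\phi_k)_+^2$ is at most the sum in (\ref{e:phi}).
\end{IEEEproof}

Replacing each $(\phi_j-\phi_k)_+$ by a variable $t_{j,k}\ge\max\{0,\phi_j-\phi_k\}$ turns (\ref{e:phi}) into a convex quadratic program. Such programs with rational data can be solved exactly in polynomial time \cite{ktk}. For the link amplitudes $c$, we write
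\[
\Phi=\Phi(c),\qquad R_1=\tfrac12\log(1+\Phi).
\]

\subsection{Upper Bound to ANC Rate}
\begin{thm}\label{t:upper}
We have $\SNR^+\le\Phi(\bar c)\le\Phi$. For gains of either sign, every potential gives
\begin{equation}\label{e:signed}
\SNR^*\le\sum_{k\ne S}\Big(\sum_j\bar c_{j,k}|\phi_j-\phi_k|\Big)^2 .
\end{equation}
\end{thm}
\begin{IEEEproof}
Flow conservation gives $v=\sum F_{j,k}(\phi_j-\phi_k)$. For nonnegative gains, Lemma~\ref{l:flow} yields
\[
0\le v\le\sum_kg_k\sum_j\bar c_{j,k}(\phi_j-\phi_k)_+ .
\]
The Schwarz inequality, (\ref{e:out}) and (\ref{e:phi}) give the first claim. Taking absolute values in place of positive parts gives (\ref{e:signed}).
\end{IEEEproof}

\begin{remark}
In a layered network, let $S_l$ be the sum of $P_{R,k}$ over layer $l$. Take a potential that is constant on each layer and drops by an amount proportional to $1/S_l$ from layer $l-1$ to layer $l$. It shows that both $\Phi$ and $\SNR^*$ are at most $(\sum_l1/S_l)^{-1}$, which is below the bound $\min_lS_l$ of \cite{lc1,lc2}. The improvement can be unbounded. If two parallel relays have incoming and outgoing amplitudes $(M,1)$ and $(1,M)$, then $\min_lS_l\ge M^2$, whereas (\ref{e:signed}) with relay potentials 1 and 0 gives $\SNR^*\le2$.
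\end{remark}

\subsection{Lower Bounds to ANC Rate}
\begin{thm}\label{t:lower}
Fix thresholds, and let $\lambda_{j,k}\ge0$ be link weights that vanish on links that are not clear. Suppose that, on every $S$--$D$ path, each set of pairwise nonconsecutive links has total weight at most 1. Then
\[
\SNR^+\ge\Phi(\tilde c),\qquad\text{where }\tilde c_{j,k}=\lambda_{j,k}\Theta_j^{-1/2}c_{j,k}.
\]
In particular,
\begin{equation}\label{e:lower1}
\SNR^+\ge\frac{\Phi}{m^2(1+\delta)^{L-1}}.
\end{equation}
\end{thm}
\begin{IEEEproof}
We may assume $\Phi(\tilde c)>0$. Take $\bm\gamma^*$ from Lemma~\ref{l:phi} for the weights $\tilde c$, and use it as the caps in Theorem~\ref{t:gains}. For the resulting gains and cut,
\[
1\overset{(a)}{\le}\sum_{j\in\Omega,\,k\notin\Omega}\tilde c_{j,k}\gamma_k^*
\overset{(b)}{\le}\sum_{j\in\Omega,\,k\notin\Omega}\lambda_{j,k}F_{j,k}
\overset{(c)}{\le}v .
\]
Here (a) is (\ref{e:cut}) and (b) is property 3). For (c), decompose $F$ into paths and note that two consecutive links cannot both leave $\Omega$. Since $\|\mathbf g\|^2\le\|\bm\gamma^*\|^2=1/\Phi(\tilde c)$, the first claim follows. For (\ref{e:lower1}), take $\lambda_{j,k}=1/m$ and a common threshold $\tau<\delta^{-1/2}$. All links are clear and $\Theta_j\le(1+\tau^{-2})^{L-1}$. Let $\tau\to\delta^{-1/2}$.
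\end{IEEEproof}

\begin{remark}
For a layered network with $L=2$, take $\lambda_{j,k}=1$ and let $\tau_k$ increase to $c_{S,k}$. Then $\tilde c\to\bar c$, and the bounds meet at every SNR. Thus $\Phi(\bar c)$ is another expression for the optimum found in \cite{jj,ajc2}.
\end{remark}

The gains in Theorem~\ref{t:lower} come from a fixed-point theorem. The next bound is constructive, and it remains useful when some links are arbitrarily weak. Its local updates are in the spirit of the push--relabel method \cite{gt}.

\begin{thm}\label{t:alg}
Let $\kappa=\min\{\sqrt{n/\Phi},\,(L-1)\sqrt\delta\}$ and $0<\epsilon<1$. There are feasible nonnegative gains with
\[
\sqrt{\SNR}\ge\Big(\frac{1-\epsilon}{m}-\kappa\Big)\sqrt\Phi .
\]
If $\epsilon$ and all $h_{j,k}$ and $\sqrt{P_j}$ are rational, such gains can be computed in time polynomial in the input length and $1/\epsilon$.
\end{thm}
\begin{IEEEproof}
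\emph{Choice of caps.} Take $\bm\gamma^*$ from Lemma~\ref{l:phi} for $c$. We claim that its sum over the relays is at most $\kappa$. The bound $\sqrt{n/\Phi}$ is the Schwarz inequality. By (\ref{e:cut}) and the max-flow min-cut theorem \cite{ff}, there is a unit flow $f$ with $0\le f_{j,k}\le c_{j,k}\gamma_k^*$. The numbers $\gamma_k'=\max_{j\in N(k)}f_{j,k}/c_{j,k}\le\gamma_k^*$ also satisfy (\ref{e:cut}). Hence $\bm\gamma'^T\mathbf w^*\ge1$ and $\|\bm\gamma'\|\ge\|\bm\gamma^*\|$, which forces $\bm\gamma'=\bm\gamma^*$. The sum of $f$ over the links into relays is at most $L-1$, so the claim follows. Put
\[
\eta=\frac{\epsilon\min\{1,\gamma_D^*\}}{3m(n+1)},\qquad
\gamma_k=\gamma_k^*+\eta,\qquad \rho=1+\frac{\epsilon}{3L}.
\]
Then $\|\bm\gamma\|\le(1+\epsilon/3)/\sqrt\Phi$, and the sum of $\gamma_k$ over the relays is at most $\kappa+\epsilon/(3m)$.

\emph{Iteration.} Keep $a_S=1$ and $b_D=\gamma_D$ fixed. Each relay holds numbers $a_k\in(0,1]$ and $b_k\in(0,\gamma_k]$, and we set
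\[
I_k=b_k\Big(1+\sum_jc_{j,k}a_j\Big),\qquad O_k=a_k\sum_ic_{k,i}b_i .
\]
Start with $b_k=\gamma_k$ and $a_k=\rho^{-s}$, where $s\ge0$ is the least integer for which $\rho^{-s}\sum_ic_{k,i}\gamma_i\le\gamma_k$ at all relays. While some relay has $I_k>\rho O_k$, update one such relay: multiply $a_k$ by $\rho$ if $a_k<1$, and otherwise divide $b_k$ by $\rho$.

The inequalities $O_k\le I_k$ hold initially. An update preserves the inequality at the updated relay, and elsewhere it can only raise $I$ or lower $O$. So they hold throughout. Let $\nu<1$ be the smallest link amplitude divided by $1+\max_k\sqrt{P_{R,k}}$. At all times, either $b_k=\gamma_k\ge\eta$, or $a_k=1$ and hence $b_k\ge\nu b_i$ for every out-neighbor $i$. Therefore $b_k\ge\nu^L\eta$, and relay $k$ is updated at most $s+\log_\rho(\gamma_k/(\nu^L\eta))$ times. For rational data, this count and the lengths of all numbers are polynomial. At the end, $O_k\le I_k\le\rho O_k$. Set
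\[
\beta_k=\frac{a_k\sqrt{P_k}}{1+\sum_jc_{j,k}a_j},\qquad\beta_D=\gamma_D .
\]

\emph{Analysis.} Since $\beta_k\sum_ih_{k,i}b_i=b_kO_k/I_k$, backward induction gives $\rho^{-L}b_k\le g_k\le b_k$. For each relay $i$, let $\alpha_j^{(i)}=E[x_jz_i]/\sqrt{P_j}\ge0$. Forward induction gives
\begin{equation}\label{e:l1}
\alpha_j+\sum_i\alpha_j^{(i)}=a_j .
\end{equation}
Hence $\sigma_j^2\le a_j^2P_j$, and the gains are feasible. The computation in Lemma~\ref{l:flow}, with $z_i$ in place of $\xi$, shows that $\alpha_j^{(i)}c_{j,k}g_k$ is a nonnegative flow of value $g_i$ from $i$ to $D$.

Let $\Omega=\{j\ne D:a_j=1\}$. Outside $\Omega$ we have $b_k=\gamma_k$, and any path leaves $\Omega$ at most $m$ times. By (\ref{e:cut}), (\ref{e:l1}) and path decomposition,
\[
\rho^{-L}\le\sum_{j\in\Omega,\,k\notin\Omega}a_jc_{j,k}g_k\le m\Big(v+\sum_{i\ne S,D}g_i\Big).
\]
As $\rho^{-L}\ge1-\epsilon/3$, we get $v\ge v_0:=(1-2\epsilon/3)/m-\kappa$. If $v_0\le0$, there is nothing to prove. Otherwise $v_0\le1/m$ gives
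\[
\sqrt{\SNR/\Phi}\ge\frac{v_0}{1+\epsilon/3}\ge v_0-\frac{\epsilon}{3m},
\]
which is the claim.
\end{IEEEproof}

\begin{cor}\label{c:gap}
For every network of Section II, the optimal rate with nonnegative gains satisfies
\begin{equation}\label{e:gap}
0\le R_1-R^+\le\log\lceil L/2\rceil+\tfrac12\log\min\{(1+\delta)^{L-1},\,n+2\}.
\end{equation}
\end{cor}
\begin{IEEEproof}
Theorem~\ref{t:upper} gives the left inequality, and (\ref{e:lower1}) gives the bound involving $\delta$. Letting $\epsilon\to0$ in Theorem~\ref{t:alg},
\[
\Phi\le m^2\big(\sqrt{\SNR^+}+\sqrt n\big)^2\le m^2(n+1)(1+\SNR^+).
\]
Hence $1+\Phi\le m^2(n+2)(1+\SNR^+)$.
\end{IEEEproof}

If $1/\delta\ge L-1$, the last term of (\ref{e:gap}) is below $\frac12\log e<0.73$, whatever the number of relays and the spread of the channel gains.

\subsection{ANC Capacity with Several Noisy Bottlenecks}
We now describe a regime in which the ANC capacity is determined exactly in the limit, for gains of either sign.

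\begin{definition}[Bottleneck]
A bottleneck is a pair $(A,B)$ of disjoint node sets, with $S\in A$ and $D\notin A\cup B$, such that every link ending in $A\cup B$ starts in $A$. Its \emph{links} are those that start in $A\cup B$ and end outside $A$. Its \emph{transmitters} are the nodes of $A$ at which these links start. Its \emph{receivers}, forming a set $T$, are the nodes outside $B$ at which they end. Its \emph{value} is
\begin{equation}\label{e:Gamma}
\Gamma=\min_{\phi\in[0,1]^B}\ \sum_{j\in B}P_{R,j}(1-\phi_j)^2+\sum_{k\in T}\Big(\sum_{j\in A}c_{j,k}+\sum_{j\in B}\bar c_{j,k}\phi_j\Big)^2 .
\end{equation}
\end{definition}

The value is positive and depends only on the amplitudes of the links of the bottleneck. If $A$ consists of the layers before $l$, then $B=\emptyset$ describes one noisy layer and gives $\Gamma=S_l$. Taking $B$ to be layer $l$ describes two adjacent noisy layers. In general, the noisy nodes $B\cup T$ may be spread over many layers.

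\begin{definition}\label{d:regime}
Consider networks on a fixed layered graph, with amplitudes depending on a parameter $\epsilon\to0$. A link is \emph{strong} if its SNR is at least $1/\epsilon$. The networks are in the \emph{multi-bottleneck regime} if there are bottlenecks $(A_i,B_i)$, $1\le i\le q$, and nodes $t_0=S,t_1,\dots,t_q=D$, called hubs, such that for each $i$:
\begin{enumerate}
\item the amplitudes of the links of bottleneck $i$ do not depend on $\epsilon$;
\item paths of strong links, possibly of length zero, lead from $t_{i-1}$ to each of its transmitters and from each of its receivers to $t_i$.
\end{enumerate}
No condition is placed on the remaining links.
\end{definition}

\begin{thm}\label{t:exact}
In the multi-bottleneck regime, with bottleneck values $\Gamma_1,\dots,\Gamma_q$,
\begin{equation}\label{e:exact}
\lim_{\epsilon\to0}C_{\rm ANC}=\lim_{\epsilon\to0}R^+=-\frac12\log\Big(1-\prod_{i=1}^q\frac{\Gamma_i}{1+\Gamma_i}\Big).
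\end{equation}
The right side is an upper bound to $C_{\rm ANC}$ for every $\epsilon$.
\end{thm}
\begin{IEEEproof}
\emph{Converse.} Fix feasible gains of either sign, and let $V(A)=v^2+\sum_{k\in A\setminus\{S\}}g_k^2$. Consider a bottleneck $(A,B)$. Since no link enters $A$ from outside,
\[
x_D=\sum_{j\in A,\,k\notin A}g_kh_{j,k}x_j+\sum_{k\notin A}g_kz_k .
\]
By (\ref{e:out}), the first sum has variance $V(A)$. All in-neighbors of $B$ lie in $A$, so Minkowski's inequality gives
\[
\sqrt{V(A)}\le\sum_{j\in B}|g_j|r_j+\sum_{k\in T}|g_k|\sum_{j\in A}c_{j,k}.
\]
For $j\in B$, (\ref{e:r}) bounds $|g_j|r_j$ both by $|g_j|\sqrt{P_{R,j}}$ and by $\sum_{k\in T}\bar c_{j,k}|g_k|$. Average these bounds with weights $1-\phi_j$ and $\phi_j$, where $\phi$ attains (\ref{e:Gamma}). The Schwarz inequality then yields
\begin{equation}\label{e:step}
V(A)\le\Gamma\sum_{k\in B\cup T}g_k^2 .
\end{equation}
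For $i<q$, each node of $A_i\cup B_i\cup T_i$ has a path to $t_i$, and from there to a transmitter in $A_{i+1}$. It therefore belongs to $A_{i+1}$. Let $A_{q+1}$ be the set of all nodes. By (\ref{e:step}), $V(A_{i+1})\ge(1+1/\Gamma_i)V(A_i)$ for $1\le i\le q$. Since $V(A_1)\ge v^2$,
\[
\frac{\SNR}{1+\SNR}=\frac{v^2}{V(A_{q+1})}\le\prod_{i=1}^q\frac{\Gamma_i}{1+\Gamma_i}.
\]

\emph{Achievability for $q=1$.} The expression in (\ref{e:Gamma}) is the squared norm of a nonnegative vector indexed by $B\cup T$ and affine in $\phi$. These vectors form a convex set. Let $\bm\gamma^*$ be the shortest one divided by $\Gamma$, extended by zeros to the other nodes. Then $\|\bm\gamma^*\|^2=1/\Gamma$. As in Lemma~\ref{l:phi}, taking $\phi$ to be the indicator of a set $U\subseteq B$ gives
\begin{equation}\label{e:U}
\sum_{j\in A,\,k\notin A\cup U}c_{j,k}\gamma_k^*+\sum_{j\in U,\,k\in T}\bar c_{j,k}\gamma_k^*\ge1 .
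\end{equation}
Fix $\eta>0$ and apply Theorem~\ref{t:gains} with caps $\gamma_k=\gamma_k^*+\eta$. Use the threshold $(2\epsilon)^{-1/2}$ at the relays in $A$. At the other relays, use half the smallest amplitude of a link of the bottleneck. For small $\epsilon$, all strong links and all links of the bottleneck are clear, and every $\Theta_j$ is at most a constant $\Theta_0$ independent of $\epsilon$. For $j\in A$, we have $\Theta_j^{-1/2}\ge\theta:=(1+2\epsilon)^{-L/2}$. We show that $v\ge\theta$ for small $\epsilon$.

If a strong link leaves $\Omega$, property 3) gives $v\ge\eta(\epsilon\Theta_0)^{-1/2}\ge1$. Otherwise, by Definition~\ref{d:regime}, $\Omega$ contains every transmitter and no receiver. Let $U=\Omega\cap B$. Each link in the first sum of (\ref{e:U}) leaves $\Omega$, so it has $F_{j,k}\ge\theta c_{j,k}\gamma_k$.

Now let $j\in U$. Each link $(j,k)$ leaves $\Omega$, so $g_k=\gamma_k>0$, and hence $g_j>0$. Every in-neighbor $i$ of $j$ is a transmitter and lies in $\Omega$, so $i=S$ or $g_i>0$. Property 2) gives $E[y_j\xi]\ge\theta\sqrt{P_{R,j}}$. Also, $\beta_j^2=P_j/(1+r_j^2)\ge P_j/(1+P_{R,j})$. Thus $\alpha_j\ge\theta/\sqrt{1+\delta_j}$ and $F_{j,k}\ge\theta\bar c_{j,k}\gamma_k$.

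No link enters $A\cup U$ from outside, so $v$ equals the flow leaving $A\cup U$. By (\ref{e:U}), $v\ge\theta$. In both cases, $\SNR^+\ge\theta^2/\|\bm\gamma\|^2$. Letting $\epsilon\to0$ and then $\eta\to0$ gives $\liminf\SNR^+\ge\Gamma$.

\emph{Achievability for general $q$.} Let subnetwork $i$ consist of the nodes on paths from $t_{i-1}$ to $t_i$. It contains all links of bottleneck $i$ and the strong paths of Definition~\ref{d:regime}. The case $q=1$ gives it nonnegative gains with $\SNR_i\to\Gamma_i$. Switch off all relays outside these subnetworks, and let the intermediate hubs transmit at full power. Each hub is then the only active node of its layer, so the subnetworks form a cascade. The input of subnetwork $i$ is Gaussian with variance $P_{t_{i-1}}$ and independent of the noises added in that subnetwork. Its gains therefore remain feasible. The squared correlation coefficient between its input and output is $\SNR_i/(1+\SNR_i)$. These coefficients multiply along the cascade, which proves (\ref{e:exact}).
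\end{IEEEproof}

\begin{remark}
Suppose that adjacent layers are fully connected with fixed channel gains. Call layer $l$ noisy if the powers in layer $l-1$ stay fixed, and let all other powers grow at arbitrary rates. Theorem~\ref{t:exact} applies whenever the noisy layers form runs of length one or two, separated by at least two other layers. Any node of the layer following a run serves as a hub. Half of the layers may therefore be noisy. One noisy layer gives the limit $\frac12\log(1+S_l)$ of \cite{lc1}.
\end{remark}

\begin{remark}
Large received powers alone cannot replace the strong paths. Take two parallel relays with incoming amplitudes $1,1$ and outgoing amplitudes $M,1$. Then $S_1=2$ and $P_{R,D}\to\infty$ as $M\to\infty$. However, (\ref{e:signed}) with relay potentials $0$ and $2/3$ gives $\SNR^*\le4/3$.
\end{remark}

\section{Examples}
All powers in this section equal 1. In the first two examples, the gains are nonnegative, and we choose $\beta_D$ so that $v=1$ whenever $\SNR>0$. If $(j,k)$, $(j',k')$ and $(j,k')$ are links, the definition of $F$ then gives
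\begin{equation}\label{e:conflict}
F_{j,k}F_{j',k'}=\frac{c_{j,k}c_{j',k'}}{c_{j,k'}}F_{j,k'}\alpha_{j'}g_k\le\frac{c_{j,k}c_{j',k'}}{c_{j,k'}\sqrt{\SNR}} .
\end{equation}
A very large cross link thus prevents the other two links from being used together.

\medskip
\noindent\emph{Example 1: Networks that nearly attain the gap}

\begin{prop}
For every even $L$, there are layered networks with $L$ hops and arbitrarily small $\delta$ in which $R_1-R^+>\log(\pi L/8)$. Hence the first term of (\ref{e:gap}) cannot be lowered by more than $\log(4/\pi)<0.35$ bit.
\end{prop}
\begin{IEEEproof}
We define networks $\mathcal T_d(W)$ with $2d$ hops, using a large parameter $M$. Some links are designated \emph{weak}. The network $\mathcal T_1(W)$ is a weak link of SNR $W$ followed by a link of amplitude $M$. To form $\mathcal T_{d+1}(W)$, take a large integer $K$ depending only on $d$, and put
\[
\omega_i=\frac{K}{i(i+1)}\quad(1\le i\le K-2),\qquad\omega_{K-1}=\frac K{K-1}.
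\]
Then $\sum_{i\ge\mu}\omega_i=K/\mu$ for $1\le\mu<K$. For $1\le i<K$, join $S$ to a node $u_i$ by a weak link of SNR $W\omega_i$. For $1\le j\le i$, join $u_i$ to a node $u_j'$ with amplitude $M^{1+2(i-j)}$. Make $u_j'$ the source of a copy of $\mathcal T_d(W\omega_{K-j})$, and merge the destinations of the copies. The \emph{energy} of a flow $f$ is the sum of $f_{j,k}^2/c_{j,k}^2$ over the weak links.

Let $p_d=1+(d-1)\pi/4$. We claim that some nonnegative unit flow has energy at most $1/(Wp_d^2)$. This is clear for $d=1$. For the induction step, use the branches $S\to u_i\to u_i'$, continued by the flows already found in the copies. A unit flow on branch $i$ has energy at most $1/(W\chi_i)$, where
\[
\chi_i=\Big(\frac1{\omega_i}+\frac1{p_d^2\,\omega_{K-i}}\Big)^{-1}.
\]
Splitting the flow in proportion to $\chi_i$ gives energy at most $1/(W\sum_i\chi_i)$. As $K\to\infty$, we have $\chi_1\to p_d^2$ and $\chi_{K-1}\to1$, and the other terms form a Riemann sum. Therefore
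\[
\sum_i\chi_i\to p_d^2+1+\int_0^1\frac{dx}{x^2+(1-x)^2/p_d^2}=p_d^2+1+\frac\pi2p_d>p_{d+1}^2 .
\]
A sufficiently large $K$ proves the claim. By (\ref{e:energy}), $\liminf_{M\to\infty}\Phi\ge Wp_d^2$.

Next, we show that $\limsup_{M\to\infty}\SNR^+\le W$. Otherwise there are gains with $\SNR\ge W'>W$ along a sequence $M\to\infty$, and we may assume that their unit flows $F$ converge to a flow $f$. The weak links have distinct end nodes, so Lemma~\ref{l:flow} shows that $f$ has energy at most $1/W'$.

Associate the link $(u_i,u_j')$ with the interval $[j,i]$. Suppose that two intervals $[j_1,i_1]$ and $[j_2,i_2]$ in the same copy have $i_1<j_2$. The amplitude of $(u_{i_2},u_{j_1}')$ is then at least $M$ times the product of their amplitudes. By (\ref{e:conflict}), $f$ vanishes on one of the two links. So, in each copy, the intervals used by $f$ intersect pairwise and have a common point $\mu$.

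We show by induction that a flow of value $t$ with this property has energy at least $t^2/W$. This is clear for $d=1$. In $\mathcal T_{d+1}(W)$, the flow uses $u_i$ only for $i\ge\mu$, and $u_j'$ only for $j\le\mu$. By the induction hypothesis and the Schwarz inequality, its energy is at least
\[
\frac{t^2}{W\sum_{i\ge\mu}\omega_i}+\frac{t^2}{W\sum_{j\le\mu}\omega_{K-j}}=\frac{t^2}W\Big(\frac\mu K+\frac{K-\mu}K\Big)=\frac{t^2}W .
\]
For $t=1$, this contradicts $W'>W$.

Finally, take $d=L/2$, choose $W$ large, and then choose $M$ large. All link SNRs are as large as desired, and $p_d>\pi L/8$ gives the result.
\end{IEEEproof}

\medskip
\noindent\emph{Example 2: Networks whose optimal rate is hard to estimate}

The next result shows that another efficiently computable bound cannot improve the order of the gap, unless P${}={}$NP. We use H\aa stad's theorem \cite{hastad} that approximating the size of a maximum cut of a graph within any constant factor below $17/16$ is NP-hard. We amplify it by the standard device of composing a construction with itself.

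\begin{prop}
There are constants $c_0>0$ and $L_0$ such that, for each fixed $L\ge L_0$, estimating $R^+$ within $c_0\log L$ bits is NP-hard. This holds for layered networks with $L$ hops whose link amplitudes are all at least $L^2$.
\end{prop}
\begin{IEEEproof}
Let $H$ be a graph without isolated vertices. Regard its vertices as Boolean variables. For each edge $e=\{i,j\}$, form the clauses $e^+=(i\vee j)$ and $e^-=(\neg i\vee\neg j)$. The largest number $K$ of simultaneously satisfiable clauses is the number of edges plus the size of a maximum cut.

Weak links have amplitude $L^2$, cross links have amplitude $M^3$, and all other links have amplitude $M$. Let $\mathcal U_0$ be a weak link followed by an ordinary link. Given $\mathcal U_d$ with $\ell_d$ hops, build $\mathcal U_{d+1}$ as follows.
\begin{itemize}
\item For each vertex $i$, take a \emph{true} link $s_i\to s_i'$, a \emph{false} link $u_i\to u_i'$, and a cross link $s_i\to u_i'$. Join $S$ to $u_i$, and $s_i'$ to $D$, by chains of $\ell_d+1$ links.
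\item For each edge $e$, take nodes $e^+$ and $e^-$. Put a copy of $\mathcal U_d$ from $S$ to $e^+$ and another from $e^-$ to $D$. For both $i\in e$, add links $e^+\to s_i$ and $u_i'\to e^-$.
\end{itemize}
These networks are layered, with $\ell_{d+1}=2\ell_d+3$ and hence $\ell_d=5\cdot2^d-3$. Take the largest $d$ with $\ell_d\le L$, and append a chain to reach $L$ hops. Let $\Lambda$ be the number of links and $M=4L^3\Lambda^2$. The construction has polynomial size for fixed $L$. We claim that
\begin{equation}\label{e:hard}
L^4K^d/16\le\SNR^+\le4L^4K^d .
\end{equation}

For the upper bound, we may assume $\SNR\ge1$. By (\ref{e:conflict}), in each pair of a true and a false link, one carries flow at most $M^{-1/2}$. Delete one such link from every pair. The deleted links carry at most $1/2$ in total. In each copy, the surviving links define an assignment. At the top level, a surviving $S$--$D$ path uses the true link, the false link or the cross link of some vertex $i$. In the first two cases, it traverses the copy of a satisfied clause. In the third, it traverses the copies of a clause containing $i$ and a clause containing $\neg i$, and one of these is satisfied. By induction, some set of at most $K^d$ weak links meets every surviving path. These links carry flow at least $1/2$ and have distinct end nodes. Hence $1/2\le L^2K^{d/2}\|\mathbf g\|$, which is the upper bound.

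For the lower bound, use an optimal assignment in every copy. Switch off $u_i,u_i'$ if $i$ is true, and $s_i,s_i'$ if $i$ is false. Switch off also the nodes that are then on no $S$--$D$ path. There remain $K^d$ weak links, and each path contains exactly one. Apply Theorem~\ref{t:lower} to this subnetwork with thresholds $L$, with $\lambda=1/2$ on the weak links, and with $\lambda=1/(2L)$ on the others. Here $\Theta_j\le2$. Split a unit flow equally among $K^d$ paths, one through each weak link. By (\ref{e:energy}) and $K^d\le\Lambda$,
\[
\frac1{\SNR^+}\le\frac8{L^4K^d}+\frac{8L^2\Lambda}{M^2}\le\frac{16}{L^4K^d}.
\]

By (\ref{e:hard}), $R^+$ is within 2 bits of $\frac12\log(L^4K^d)$. Since $d>\log(L/10)$, an estimate with error $c_0\log L$ determines $\log K$ within $(2c_0\log L+4)/d\le3c_0$ for large $L$. A maximum cut contains at least half of the edges, so its size is at least $K/3$. Its size is thus determined with relative error at most $3(2^{3c_0}-1)$. For a small enough $c_0$, this is NP-hard by \cite{hastad}.
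\end{IEEEproof}

\medskip
\noindent\emph{Example 3: A 3-layer network in which negative gains help}

Relays can exploit correlated noise by cancelling it, as studied by Gomadam and Jafar \cite{gj}. This is why Corollary~\ref{c:gap} does not hold with $C_{\rm ANC}$ in place of $R^+$. Put nodes 1 and 2 in layer 1, and nodes 3 and 4 in layer 2. Let the links $(S,2)$ and $(3,D)$ have amplitude $a\ge1$. Let $(S,1)$, $(1,3)$, $(2,3)$, $(2,4)$ and $(4,D)$ have amplitude $M$. The cut $\{S,1,3\}$ gives $\Phi\le2a^2$. Now take
\[
\beta_1=\frac1{2M},\quad\beta_2=-\frac1{2a},\quad\beta_3=\frac aM,\quad\beta_4=-\frac{a^2}{M^2}.
\]
As $M\to\infty$, we have $x_3\to-z_2/2$ and $Mx_4\to(a^2\xi+az_2)/2$ in mean square. The gains are feasible for large $M$, and $y_D\to a^2\xi/2+z_D$. The SNR tends to $a^4/4$, so $C_{\rm ANC}-R_1$ can be arbitrarily large.

\section{Conclusion}
For positive channel gains, we extended the limiting ANC capacity from one noisy layer to any number of bottlenecks that are one or two hops deep and joined by strong paths through hubs. For nonnegative amplification gains, we located the optimal rate of every acyclic network at every SNR within the gap (\ref{e:gap}). When the links into relays have SNR at least $L-1$, this gap is logarithmic in the depth and independent of the number of relays. Its order is the best possible for polynomial-time estimates unless P${}={}$NP. Channel gains of both signs, and the gain from noise cancellation outside the multi-bottleneck regime, are not characterized here.

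\end{document}
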